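# A SHARP SLOPE BOUND FOR THE SMALL-STEP EXTRAGRADIENT METHOD IN A NONMONOTONE MODEL OF ELECTRICITY PRODUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the price slopes of $n$ companies in a Nash–Cournot electricity model may differ before the extragradient method fails. Each company has one output, the cost is convex with Lipschitz gradient, the shared feasible set is any compact convex set, and the stepsize is small and constant. We determine the critical ratio of the largest to the smallest slope for every $n\ge2$ except $4,7,10$, for which we give close bounds. This ratio is $1+(8+o(1))/\sqrt n$, whereas pseudomonotonicity can be lost beyond $1+(4+o(1))/\sqrt n$. The proof rests on a strong convergence theorem for variational inequalities on bounded sets in Hilbert space. It covers Lipschitz operators that are gradients up to a term in one fixed direction, provided that they are strongly monotone across that direction and the extra term obeys a bound whose constant is sharp.

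*Key words and phrases.* variational inequality; nonmonotone operator; extragradient method; Nash–Cournot model; coupled constraints.

*Mathematics Subject Classification:* 47J25, 65K15, 90C33, 91A10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:H\to H$, the Variational Inequality Problem (VIP) asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall\,y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$. For each $\lambda>0$, the solutions are the zeros of $r_\lambda(x)=x-P_C(x-\lambda Ax)$.

Korpelevich [6] solved monotone Lipschitz problems by the extragradient method

$$y_k=P_C(x_k-\lambda Ax_k),\qquad x_{k+1}=P_C(x_k-\lambda Ay_k).\tag{1.2}$$

Monotonicity has since been weakened in several stages. The projection methods of Solodov and Svaiter [14] and of Ye and He [15] cover pseudomonotone problems and, more generally, problems with a Minty solution. Diakonikolas, Daskalakis and Jordan [5] introduced the weak Minty condition, whose admissible range was enlarged in [10, 1].

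Oyewole, Jolaoso and Mewomo [9] proposed an extragradient scheme for pseudomonotone problems with convex inequality constraints. They tested it on an electricity model taken from [3, 16], in which company $i$ sells at the price $\alpha-\beta_i\sum_jx_j$. With one output per company, the operator is

$$Ax=Mx+\nabla c(x)-\alpha\mathbf 1,\qquad M=\operatorname{diag}(\beta)+\beta\mathbf 1^T,\tag{1.3}$$

where $\mathbf 1=(1,\dots,1)^T$ and $c$ is the production cost. The slopes $\beta_i$ are drawn at random in [9], although unequal slopes can destroy pseudomonotonicity. Recently, convergence on nonmonotone instances with shared constraints was observed numerically in [4, Section 4.3]. This suggests the following question.

*How different may the slopes be, if (1.2) with small steps is to converge for every feasible set and every convex cost?*

One might expect convergence to end where monotonicity ends. In a large market, it in fact survives twice that spread of slopes. Our contributions are as follows.

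(i) Let $C$ be bounded and let $A=\nabla\Phi+\psi(\cdot)e$ be Lipschitz, with $e$ a fixed vector. We prove strong convergence for small steps under two inequalities imposed only on pairs with $x-y\perp e$ (Theorem 4.3). The operator need not satisfy the Minty or weak Minty hypotheses cited above.

(ii) For (1.3) we define an explicit dispersion $\theta$ of the slopes and prove small-step convergence when $\theta<16$ (Theorem 5.3). In particular, it suffices that $\sum_i(\beta_i-\bar\beta)^2<16\,\beta_{\min}\bar\beta$, where $\bar\beta$ is the mean slope. Conversely, if $\theta>16$, two companies share the smallest slope, and $\beta_{\max}\le2\beta_{\min}$, then convergence fails on an instance with a unique solution (Theorem 5.5).

(iii) We find the critical ratio $\beta_{\max}/\beta_{\min}$ for all $n\notin\{4,7,10\}$ (Theorem 5.7).

The main idea is to pair the upward and downward crossings of each hyperplane orthogonal to $e$. The work done by the non-gradient term at two paired crossings is smaller than the energy dissipated there. The closest antecedents we know are Bendixson's criterion and its extensions by Smith [13] and by Li and Muldowney [7]. Those results concern smooth flows that contract area, which is not assumed here. The last step of our proof uses the finite-length argument associated with Polyak [11] and Łojasiewicz; see [2].

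Section 2 collects definitions. Section 3 states the methods and the crossing estimate, and Section 4 proves convergence. The electricity model is treated in Section 5.

## 2. Preliminaries

The operator $A$ is *pseudomonotone* on $C$ if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A point $x^*\in C$ is

(a) a *Minty solution* if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$;

(b) a *weak Minty solution* with parameter $\rho\ge0$ if $\langle v,x-x^*\rangle\ge-\rho\|v\|^2$ for all $x\in C$ and $v\in Ax+N_C(x)$.

Here $N_C$ is the normal cone. Under pseudomonotonicity every solution of (1.1) is a Minty solution. For $L$-Lipschitz operators, the results of [1, 5, 10] require at least $\rho<1/L$.

We use two standard facts.

**Lemma 2.1.** *The projection $P_C$ is nonexpansive, and $\langle P_Cx-x,z-P_Cx\rangle\ge0$ for all $x\in H$ and $z\in C$.*

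**Lemma 2.2** (Lyapunov). *If all eigenvalues of a real matrix $T$ have negative real part, there is a symmetric positive definite $Y$ with $\langle Yz,Tz\rangle=-\|z\|^2$ for all $z$.*

## 3. The Methods and a Crossing Estimate

**Assumption 3.1.** *The set $C$ is bounded, $A$ is $L$-Lipschitz, and the following hold.*

A1. *$Ax=\nabla\Phi(x)+\psi(x)e$, where $\|e\|=1$, $\Phi:H\to\mathbb R$ is differentiable and $\psi:H\to\mathbb R$ is Lipschitz.*

A2. *There are $\mu>0$ and $q\in[0,1)$ such that, whenever $x-y\perp e$,*

$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\tag{3.1}$$

$$|\psi(x)-\psi(y)|\,\|x-y\|\le2q\,\langle Ax-Ay,x-y\rangle.\tag{3.2}$$

No convexity of $\Phi$ is required in the direction $e$.

**Algorithm 3.2.** *Projection and extragradient methods*

Step I: Choose $\lambda>0$ and $x_0\in C$. Set $k=0$.

Step II: Put $y_k=x_k$ (projection method) or $y_k=P_C(x_k-\lambda Ax_k)$ (extragradient method).

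Step III: Put $x_{k+1}=P_C(x_k-\lambda Ay_k)$, increase $k$ by one and return to Step II.

In Sections 3 and 4, Assumption 3.1 is in force and

$$\kappa:=1-q-16\lambda L>0.\tag{3.3}$$

Write $v_k=(x_{k+1}-x_k)/\lambda$. We call $\langle e,x\rangle$ the *level* of $x$ and put $\ell_k=\langle e,x_k\rangle$. By Lemma 2.1,

$$\langle v_k+Ay_k,z-x_{k+1}\rangle\ge0\quad\forall\,z\in C.\tag{3.4}$$

Both methods satisfy $\|y_k-x_{k+1}\|\le\lambda\|v_k\|$. For the extragradient method this follows from $\lambda L\le\frac12$ and

$$\|y_k-x_{k+1}\|\le\lambda L\|x_k-y_k\|\le\lambda L\big(\lambda\|v_k\|+\|y_k-x_{k+1}\|\big).$$

Consequently,

$$\|r_\lambda(x_k)\|\le2\lambda\|v_k\|,\qquad \|Ax-Ay_k\|\le2\lambda L\|v_k\|\quad\forall\,x\in[x_k,x_{k+1}].\tag{3.5}$$

If $\ell_k\ne\ell_{k+1}$, let $x_k(\tau)$ be the point of $[x_k,x_{k+1}]$ at level $\tau$, and set

$$W_k=\int_{\ell_k}^{\ell_{k+1}}\psi(x_k(\tau))\,d\tau,\qquad E_k=\frac{\|v_k\|^2}{|\langle e,v_k\rangle|}.$$

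Put $W_k=0$ if $\ell_k=\ell_{k+1}$, and $E_k=0$ if $v_k=0$. Let $v_k^\perp$ be the component of $v_k$ orthogonal to $e$. Whenever $E_k$ is defined,

$$E_k|\ell_{k+1}-\ell_k|=\lambda\|v_k\|^2,\qquad\|v_k\|\le E_k,\qquad\|v_k^\perp\|\le\tfrac12E_k.\tag{3.6}$$

The last inequality follows from $\|v_k\|^2\ge2|\langle e,v_k\rangle|\,\|v_k^\perp\|$.

**Proposition 3.3.** *For every $k$,*

$$\Phi(x_{k+1})-\Phi(x_k)+W_k\le-(1-2\lambda L)\lambda\|v_k\|^2.$$

*Proof.* By A1, the left side equals $\int_0^1\langle A(x_k+t\lambda v_k),\lambda v_k\rangle\,dt$. Taking $z=x_k$ in (3.4) gives $\langle Ay_k,v_k\rangle\le-\|v_k\|^2$. Now apply (3.5). □

The next estimate compares two steps passing through the same level.

**Proposition 3.4.** *Consider a step $[x_k,x_{k+1}]$ and a step $[x'_j,x'_{j+1}]$ of the same or another run with the same $\lambda$. Suppose that $E_k$ and $E'_j$ are defined. If $x\in[x_k,x_{k+1}]$ and $x'\in[x'_j,x'_{j+1}]$ have equal levels, then*

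$$|\psi(x)-\psi(x')|\le(q+14\lambda L)(E_k+E'_j).$$

*Proof.* Put $E=E_k+E'_j$ and $h=x-x'$. Then $h\perp e$, and we may assume $h\neq0$. If $E>2L\|h\|$, then (3.2) gives $|\psi(x)-\psi(x')|\le2qL\|h\|\le qE$.

Suppose that $E\le2L\|h\|$. Let

$$g=v_k-v'_j+Ay_k-Ay'_j,\qquad h^+=x_{k+1}-x'_{j+1}.$$

Adding the two instances of (3.4) gives $\langle g,h^+\rangle\le0$. By (3.5) and (3.6),

$$\|h^+-h\|\le\lambda E,\qquad g=v_k-v'_j+Ax-Ax'+\xi,\qquad\|\xi\|\le2\lambda LE.$$

Thus $\|g\|\le2E+L\|h\|\le5L\|h\|$, and so $\langle g,h\rangle\le5\lambda LE\|h\|$. Since $h\perp e$, (3.6) also gives $|\langle v_k-v'_j,h\rangle|\le\frac12E\|h\|$. Hence

$$\langle Ax-Ax',h\rangle\le\big(\tfrac12+7\lambda L\big)E\|h\|.$$

The assertion follows from (3.2) and $q<1$. □

## 4. Convergence Analysis

We first show that the steps are square summable. Put

$$\Gamma=\sup_C\Phi-\inf_C\Phi+\operatorname{diam}(C)\sup_C|\psi|.$$

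This is finite because $\psi$ and $\nabla\Phi$ are Lipschitz.

**Proposition 4.1.** *We have $\kappa\lambda\sum_{k\ge0}\|v_k\|^2\le\Gamma$.*

*Proof.* Fix $N$. For $\tau\notin\{\ell_0,\dots,\ell_N\}$, let $I(\tau)$ be the set of $k<N$ for which $\tau$ lies between $\ell_k$ and $\ell_{k+1}$. With $\epsilon_k=\operatorname{sign}(\ell_{k+1}-\ell_k)$,

$$\sum_{k<N}W_k=\int_{\mathbb R}\sum_{k\in I(\tau)}\epsilon_k\psi(x_k(\tau))\,d\tau.$$

The signs alternate along $I(\tau)$. Group its indices into consecutive pairs. One index is left over exactly when $\tau$ lies between $\ell_0$ and $\ell_N$. Applying Proposition 3.4 to each pair and then using (3.6), we obtain

$$\begin{aligned}\Big|\sum_{k<N}W_k\Big|&\le(q+14\lambda L)\int_{\mathbb R}\sum_{k\in I(\tau)}E_k\,d\tau+|\ell_N-\ell_0|\sup_C|\psi|\\&\le(q+14\lambda L)\lambda\sum_{k<N}\|v_k\|^2+\operatorname{diam}(C)\sup_C|\psi|.\end{aligned}$$

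Sum Proposition 3.3 over $k<N$, insert this bound, and let $N\to\infty$. □

In particular, $v_k\to0$. From (3.4) and (3.5), for $k\ge1$,

$$\langle Ax_k,x_k-z\rangle\le2\|v_{k-1}\|\,\|x_k-z\|\quad\forall\,z\in C.\tag{4.1}$$

**Lemma 4.2.** *Every subsequence of $\{x_k\}$ whose levels converge is strongly convergent to a solution. Any two solutions $p,p'$ satisfy*

$$\mu\|p-p'\|\le(\mu+2L)|\langle e,p-p'\rangle|.\tag{4.2}$$

*Proof.* Given $x,y\in H$, put $h=x-y$ and $\eta=\langle e,h\rangle$. Applying (3.1) to $x$ and $y+\eta e$, and using Lipschitz continuity, we get

$$\langle Ax-Ay,h\rangle\ge\mu(\|h\|^2-\eta^2)-2L|\eta|\|h\|\ge\mu\|h\|^2-(\mu+2L)|\eta|\|h\|.$$

For two solutions the left side is nonpositive, which proves (4.2). For two iterates, (4.1) gives

$$\mu\|x_k-x_j\|\le2\|v_{k-1}\|+2\|v_{j-1}\|+(\mu+2L)|\ell_k-\ell_j|.$$

Thus the subsequence is Cauchy. Its limit solves (1.1) by (4.1). □

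**Theorem 4.3.** *Under Assumption 3.1, let $0<\lambda<(1-q)/(16L)$. For either method in Algorithm 3.2, the sequence $\{x_k\}$ converges strongly to a point of $VI(C,A)$, and*

$$\min_{k<N}\frac{\|r_\lambda(x_k)\|^2}{\lambda^2}\le\frac{4\Gamma}{\kappa\lambda N}.$$

*Proof.* The estimate follows from (3.5) and Proposition 4.1. By Lemma 4.2, it remains to show that $\{\ell_k\}$ converges. Suppose instead that $J=[\liminf\ell_k,\limsup\ell_k]$ has positive length $|J|$.

Since $\ell_{k+1}-\ell_k\to0$, every $\tau\in J$ is a cluster point of $\{\ell_k\}$. By Lemma 4.2 there is a unique solution $p(\tau)$ at level $\tau$, and $p$ is Lipschitz on $J$. Define

$$\chi(\tau)=\Phi(p(\tau))+\int_{\min J}^{\tau}\psi(p(t))\,dt.$$

As $\nabla\Phi$, $\psi$ and $p$ are Lipschitz,

$$\chi(\tau')-\chi(\tau)=\langle Ap(\tau),p(\tau')-p(\tau)\rangle+O(|\tau'-\tau|^2)$$

uniformly on $J$. The inner product is nonnegative. Exchanging $\tau$ and $\tau'$ shows that $|\chi(\tau')-\chi(\tau)|=O(|\tau'-\tau|^2)$. Therefore $\chi$ is constant.

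For $k\ge1$ with $\ell_k\in J$, put $U_k=\Phi(x_k)-\Phi(p(\ell_k))$ and $h=x_k-p(\ell_k)$. On each level hyperplane, $\Phi$ is $\mu$-strongly convex and its directional derivatives are given by $A$. By (4.1),

$$0\le\langle Ap(\ell_k),h\rangle\le U_k\le\langle Ax_k,h\rangle-\frac\mu2\|h\|^2\le\frac2\mu\|v_{k-1}\|^2.\tag{4.3}$$

Suppose that $\ell_k,\ell_{k+1}\in J$. Since $\chi$ is constant,

$$U_{k+1}-U_k=\Phi(x_{k+1})-\Phi(x_k)+\int_{\ell_k}^{\ell_{k+1}}\psi(p(\tau))\,d\tau.$$

A run started at $p(\tau)$ is constant. By Proposition 3.4 and (3.6), the integral therefore differs from $W_k$ by at most $(q+14\lambda L)\lambda\|v_k\|^2$. Proposition 3.3 now gives

$$U_{k+1}\le U_k-\kappa\lambda\|v_k\|^2.$$

With $\varrho=(1+\kappa\lambda\mu/2)^{-1/2}<1$, this and (4.3) yield

$$U_{k+1}\le\varrho^2U_k,\qquad\|x_{k+1}-x_k\|\le\sqrt{\lambda U_k/\kappa}.\tag{4.4}$$

Let $\delta=|J|/8$. By (4.3), we can choose $m$ such that $\ell_m$ is within $\delta$ of the midpoint of $J$, every step from index $m$ on has length less than $\delta$, and

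$$(1-\varrho)^{-1}\sqrt{\lambda U_m/\kappa}<\delta.$$

If $|\ell_i-\ell_m|<\delta$ for $m\le i\le k$, then $\ell_{k+1}\in J$, and summing (4.4) gives $|\ell_{k+1}-\ell_m|<\delta$. By induction this holds for all later indices. Hence $|J|\le2\delta$, a contradiction. □

## 5. The Electricity Model and Its Critical Slope Ratio

There are $n\ge2$ companies. Company $i$ produces $x_i$ and receives $(\alpha-\beta_is(x))x_i$, where $\beta_i>0$ and $s(x)=\sum_jx_j$. For a cost $c(x)=\sum_ic_i(x_i)$, the negative marginal profits form the operator (1.3). When the outputs are jointly restricted to $C$, the solutions of (1.1) are the normalized equilibria of Rosen [12] with equal weights.

An *instance* consists of $\alpha\in\mathbb R$, a nonempty compact convex set $C\subset\mathbb R^n$, and a convex function $c:\mathbb R^n\to\mathbb R$ with Lipschitz gradient. We do not require $c$ to be separable.

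**Definition 5.1.** The slope vector $\beta$ is *convergent* if, in every instance, both methods converge to a solution from every $x_0\in C$ for all sufficiently small $\lambda$.

It is *oscillatory* if there are an instance, a number $\lambda_0>0$ and a nonempty relatively open set $\Omega\subset C$ such that:

- $C\subset(0,\infty)^n$, the cost is linear, and the solution is unique;
- neither method converges for any $x_0\in\Omega$ and $\lambda\in(0,\lambda_0)$.

Both properties are invariant under positive scaling of $\beta$. We define

$$R_n=\sup\{R:\text{ every }\beta\in[1,R]^n\text{ is convergent}\}.$$

The difficulty comes from coupling. If $C$ is a box and $c$ is separable, the model is a weighted potential game [8]. In the inner product $\sum_ix_iy_i/\beta_i$, the operator is then strongly monotone and $P_C$ is unchanged, so the slopes impose no restriction.

We first locate the limit of the monotonicity-based theory.

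**Proposition 5.2.** *The matrix $M$ is monotone if and only if*

$$\Big(\sum_i\beta_i\Big)\Big(\sum_i\beta_i^{-1}\Big)\le(n+2)^2.\tag{5.1}$$

*If (5.1) fails, some instance with linear cost has no Minty solution and no weak Minty solution with $\rho<1/L$. In particular, its operator is not pseudomonotone on $C$.*

*Proof.* Put $a_i=\beta_i^{1/2}$ and $a'_i=\beta_i^{-1/2}$. The symmetric part of $M$ is congruent to $I+\frac12(aa'^T+a'a^T)$, whose least eigenvalue is $1+\frac12(n-\|a\|\|a'\|)$. This gives (5.1).

If it fails, take a unit vector $h$ with $\langle Mh,h\rangle=-\nu<0$, so that $\nu\le L$. Let $C=\{\bar x+\tau h:|\tau|\le1\}$ and choose a linear cost with $A\bar x=0$. At $x=\bar x+\tau h$ we have $-\nu\tau h\in Ax+N_C(x)$. A weak Minty solution $\bar x+\tau^*h$ must therefore satisfy

$$-\nu\tau(\tau-\tau^*)\ge-\rho\nu^2\tau^2\qquad(|\tau|\le1).$$

Adding the cases $\tau=\pm1$ gives $\rho\ge1/\nu\ge1/L$. A Minty solution would satisfy the same inequality with $\rho=0$. □

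The left side of (5.1) is convex in each $\beta_i$, so its maximum on $[1,R]^n$ is $n^2+\lfloor n^2/4\rfloor(R-1)^2/R$. Hence the largest ratio that guarantees pseudomonotonicity is the root $R_n^{\rm mon}>1$ of

$$\lfloor n^2/4\rfloor(R-1)^2=4(n+1)R.$$

In particular, $R_n^{\rm mon}=1+(4+o(1))/\sqrt n$.

We now define the dispersion. For a nonzero $\gamma\in[0,\infty)^n$, put

$$G=\sum_i\gamma_i,\qquad Q=\sum_i\gamma_i^2,\qquad b(t)=1+t+\frac{t^2}G,\qquad\theta(\gamma)=\min_{t>0}\frac{\|\gamma-t\mathbf 1\|^2}{b(t)}.\tag{5.2}$$

The minimum exists because the quotient has negative derivative at $0$ and approaches $nG$ from below as $t\to\infty$. Set $\theta(0)=0$. The *dispersion* of $\beta$ is $\theta=\theta(\gamma)$ with $\gamma=\beta/\beta_{\min}-\mathbf 1$. Taking $t=G/n$ shows that

$$\theta\le\frac{\sum_i(\beta_i-\bar\beta)^2}{\beta_{\min}\bar\beta}.$$

In the proofs we normalize $\beta_{\min}=1$, so that

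$$\langle Mx,y\rangle=\langle x,y\rangle+\sum_i\gamma_ix_iy_i+s(x)\big(s(y)+\langle\gamma,y\rangle\big).\tag{5.3}$$

**Theorem 5.3.** *If $\theta<16$, then $\beta$ is convergent. In any instance, every stepsize $0<\lambda<(4-\sqrt\theta)/(64L)$ is admissible, where $L$ is a Lipschitz constant of $A$.*

*Proof.* If $\gamma=0$, then $A$ is the gradient of a strongly convex function, and Theorem 4.3 applies with $\psi=0$ and $q=0$.

Otherwise let $t$ attain (5.2), and write $b=b(t)$ and $u=\gamma-t\mathbf 1\ne0$. Condition A1 holds with $e=u/\|u\|$, $\psi(x)=\|u\|s(x)$ and

$$\Phi(x)=\frac12\sum_i\beta_ix_i^2+\frac{1+t}2s(x)^2+c(x)-\alpha s(x).$$

If $h\perp u$, then $\langle\gamma,h\rangle=ts(h)$. The Cauchy–Schwarz inequality gives $\sum_i\gamma_ih_i^2\ge t^2s(h)^2/G$. Using (5.3) and $\|u\|^2=\theta b$, we obtain

$$\langle Mh,h\rangle\ge\|h\|^2+b\,s(h)^2\ge2\sqrt b\,|s(h)|\,\|h\|=\frac2{\sqrt\theta}|\psi(h)|\,\|h\|.$$

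Since $\nabla c$ is monotone, A2 holds with $\mu=1$ and $q=\sqrt\theta/4$. Apply Theorem 4.3. □

For the converse, we use a curved constraint to create a repelling spiral.

**Lemma 5.4.** *Let $n\ge3$. Suppose that there are orthonormal vectors $e,f$ with*

$$\langle Me,e\rangle<-2,\qquad\langle Mf,f\rangle=2,\qquad\langle Mf,e\rangle=-\langle Me,f\rangle>2.$$

*Then $\beta$ is oscillatory.*

*Proof.* Write $a=-\langle Me,e\rangle$ and $\omega=\langle Mf,e\rangle$. Choose $a'$ with $2<a'<\min\{a,2\omega-2\}$, and put $p=a-a'$ and

$$M_0=\begin{pmatrix}-a&\omega\\-\omega&2\end{pmatrix},\qquad K=\begin{pmatrix}p&0\\0&0\end{pmatrix},\qquad T=M_0+K.$$

The matrix $T$ has trace $2-a'<0$ and discriminant $(a'+2)^2-4\omega^2<0$. Thus Lemma 2.2 provides a matrix $Y$. Since $T$ has no real eigenvector, $|\det(z,Tz)|\ge c_0\|z\|^2$ for some $c_0>0$.

Choose a unit vector $w\perp e,f$, and write $(z,\sigma)$ for $\bar x+z_1e+z_2f+\sigma w$. For small $\varepsilon>0$, define

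$$C=\{(z,\sigma):\|z\|\le1,\ \tfrac12\varepsilon pz_1^2\le\sigma\le\varepsilon p\},\qquad Ax=M(x-\bar x)+w/\varepsilon.$$

This is an instance with linear cost, and $\bar x$ is a solution. Taking the coordinates of $\bar x$ large places $C$ in $(0,\infty)^n$. Let $\Sigma$ be the part of $C$ where $\sigma=\frac12\varepsilon pz_1^2$. Below, $\varepsilon$ and $\lambda$ are small, and the implied constants depend on neither.

*Step 1: one projection.* Let $x=(z,\sigma)$ and $y$ belong to $C$, and put $(z^+,\sigma^+)=P_C(x-\lambda Ay)$. Let $g\in\mathbb R^2$ and $g_3$ be the components of $M(y-\bar x)$ along $(e,f)$ and $w$. They are $O(1)$.

Slater's condition holds in the variables $(z,\sigma)$. With $\mathbb D$ the closed unit disc, the optimality conditions give

$$z^+=P_{\mathbb D}(z-\lambda g-\lambda\nu Kz^+),\qquad\sigma^+=\sigma-\lambda g_3+\frac{\lambda(\nu-1)}\varepsilon-\nu'.\tag{5.4}$$

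Here $\lambda\nu/\varepsilon\ge0$ and $\nu'\ge0$ are the multipliers of the lower and upper bounds on $\sigma$. In particular, $\|z^+-z\|=O(\lambda(1+\nu))$.

If $\nu=0$, then $\sigma^+\le\sigma-\lambda/(2\varepsilon)$. If $\nu>0$, then the new point lies in $\Sigma$, $\nu'=0$, and $\sigma^+-\sigma\le\varepsilon p\|z^+-z\|$. In that case (5.4) gives $\nu\le1+O(\varepsilon)$. Hence $\|z^+-z\|=O(\lambda)$ in both cases.

If $x\in\Sigma$, we also have $\sigma^+-\sigma\ge-\varepsilon p\|z^+-z\|$. This excludes $\nu=0$. The new point therefore lies in $\Sigma$, and $\nu=1+O(\varepsilon)$.

*Step 2: reaching $\Sigma$.* By Step 1, every run reaches $\Sigma$ within $2p\varepsilon^2/\lambda+1$ iterations and stays there. Until then, $z$ moves by $O(\varepsilon^2+\lambda)$. A run started in $\Omega=\{(z,\sigma)\in C:\|z\|>\frac12\}$ thus reaches $\Sigma$ with $z\ne0$.

*Step 3: motion on $\Sigma$.* For $x\in\Sigma$ we have $\sigma=O(\varepsilon\|z\|)$. Applying (5.4) with $y=x$ shows that the extragradient predictor is within $O(\lambda\|z\|)$ of $x$. For either method it follows that $g=M_0z+O((\varepsilon+\lambda)\|z\|)$ and $z^+=z+O(\lambda\|z\|)$. Therefore

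$$z^+=P_{\mathbb D}\Big(z-\lambda Tz+O\big(\lambda(\varepsilon+\lambda)\|z\|\big)\Big).$$

The projection multiplies its argument by a number in $[\frac12,1]$, and by $1$ if $\|z\|\le\frac12$. Fix $\varepsilon$ and $\lambda_0$ small enough. For all $\lambda<\lambda_0$ we then have

$$|\det(z,z^+)|\ge\tfrac14c_0\lambda\|z\|^2,\qquad\text{and}\qquad\langle Yz^+,z^+\rangle\ge\langle Yz,z\rangle\ \text{ if }\|z\|\le\tfrac12.$$

By the first inequality, $z\ne0$ implies $z^+\ne0$ and $\|z^+-z\|\ge\frac14c_0\lambda\|z\|$. A convergent run must therefore have $z\to0$. The second inequality rules this out for runs started in $\Omega$.

Finally, a solution generates a constant run. It must lie in $\Sigma$ and have $z=0$, so it equals $\bar x$. □

**Theorem 5.5.** *Suppose that $\theta>16$ and that at least two companies have the smallest slope. Then $\beta$ is oscillatory in each of the following cases:*

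(i) *$\beta_{\max}\le2\beta_{\min}$;*

(ii) *the slopes take exactly two values and $G\ge16$.*

*Proof.* The hypotheses force $n\ge3$. Take $t,b,u,e$ as in the proof of Theorem 5.3, and put $\eta=t/G$. The value and the first-order condition in (5.2) give

$$\|u\|^2=\theta b,\qquad s(u)=-\theta(\tfrac12+\eta),\qquad\langle\gamma,u\rangle=\theta(1+\tfrac t2).$$

Let $Z=\{i:\gamma_i=0\}$ and

$$\mathcal H=\{h:s(h)=1,\ h_i=\eta\text{ for }i\notin Z\}.$$

Each $h\in\mathcal H$ satisfies $\langle\gamma,h\rangle=t$, so $h\perp u$. Substitution in (5.3) yields

$$\langle Mh,h\rangle=\|h\|^2+b,\qquad\langle Mh,u\rangle=-\langle Mu,h\rangle=\tfrac12\theta b,\tag{5.5}$$

$$\langle Mu,u\rangle=\|u\|^2+\sum_i\gamma_iu_i^2-\tfrac14\theta^2\big(b+\eta^2(G-4)\big).\tag{5.6}$$

Let $h^0$ be the element of $\mathcal H$ that is constant on $Z$. We claim that

$$\langle Me,e\rangle<-2\qquad\text{and}\qquad\|h^0\|^2\le b.\tag{5.7}$$

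*Case (i).* Here $\gamma_i\le1$, so $16<\theta\le Q\le G<n$. By (5.6), $\langle Me,e\rangle\le2-\theta/4<-2$. The formula for $s(u)=G-nt$ gives

$$0<\eta=\frac{1+\theta/(2G)}{n-\theta/G}\le\frac3{2(n-1)}.$$

With $j=n-|Z|$ we have $0<j\eta\le\frac32$, and hence

$$\|h^0\|^2=j\eta^2+\frac{(1-j\eta)^2}{|Z|}\le\frac9{4(n-1)}+\frac12<1<b.$$

*Case (ii).* Now $u$ is constant outside $Z$, so $\sum_i\gamma_iu_i^2=\langle\gamma,u\rangle^2/G$. Then (5.6) simplifies to

$$\langle Me,e\rangle=1-\theta\Big(\frac14-\frac1G\Big)<-2.$$

The vectors $u,h^0$ form an orthogonal basis of the plane of vectors that are constant on $Z$ and on its complement. By (5.5), the quadratic form of $M$ is diagonal in this basis. It is negative at $u$, while the plane contains $\mathbf 1$ and $\langle M\mathbf 1,\mathbf 1\rangle\ge(n+1)\|\mathbf 1\|^2$. Thus $1+b/\|h^0\|^2\ge n+1$. This proves (5.7).

Since $|Z|\ge2$, the affine space $\mathcal H$ is unbounded. It therefore contains an $h$ with $\|h\|^2=b$. For $f=h/\sqrt b$, (5.5) gives

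$$\langle Mf,f\rangle=2,\qquad\langle Mf,e\rangle=-\langle Me,f\rangle=\tfrac12\sqrt\theta>2.$$

Lemma 5.4 completes the proof. □

To compute $R_n$, we reduce the problem to slopes with two values. Observe that

$$\|\gamma-t\mathbf 1\|^2-16b(t)=(n-16/G)t^2-2(G+8)t+Q-16.$$

Minimizing over $t>0$ shows that $\theta(\gamma)\ge16$ if and only if

$$nG>16\quad\text{and}\quad\Lambda(\gamma):=Q-16-\varphi(G)\ge0,\qquad\text{where }\varphi(G)=\frac{G(G+8)^2}{nG-16}.\tag{5.8}$$

Likewise, $\theta(\gamma)>16$ if and only if $nG>16$ and $\Lambda(\gamma)>0$. Note that (5.8) implies $G^2\ge Q>16$.

**Lemma 5.6.** *Let $n\ge3$. If $\theta\ge16$ at some point of $[0,r]^n$, then $\theta\ge16$ at some vertex.*

*Proof.* The points of the cube satisfying (5.8) form a compact set, because $\varphi(G)\to\infty$ as $nG\downarrow16$. Let $\gamma$ maximize $\Lambda$ on this set. If some coordinate lies in $(0,r)$, the second-order condition in that coordinate gives $\varphi''(G)\ge2$. With $a=16/n$,

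$$\varphi''(G)=\frac2n\Big(1+\frac{a(a+8)^2}{(G-a)^3}\Big).$$

It therefore suffices to prove

$$a(a+8)^2<(n-1)(G-a)^3.\tag{5.9}$$

Using $Q\le G^2$ and $G>4$ in (5.8), we get $(n-1)G^2>32G+16n$. This gives $G>16$ for $n=3$ and $G>12$ for $n=4$, and (5.9) follows in both cases. It also gives

$$(G-a)^2>16+a^2\ge\tfrac15(a+8)^2.$$

For $n\ge5$, the right side of (5.9) thus exceeds $\frac{16}5(a+8)^2\ge a(a+8)^2$. □

For $1\le j\le n-1$, let $r_{n,j}$ be the largest root of

$$j^2(n-j)r^3-16j(j+1)r^2-16j(n+4)r+256=0,\tag{5.10}$$

and put $r_n=\min_jr_{n,j}$.

**Theorem 5.7.** *We have $R_2=\infty$, and*

$$R_n=1+r_n\qquad\text{for all }n\ge3,\ n\notin\{4,7,10\}.$$

*In particular, $R_n=1+(8+o(1))/\sqrt n$. In the remaining cases,*

$$14.37<R_4<15.11,\qquad8.04<R_7<8.23,\qquad6.01<R_{10}<6.08.$$

*Proof.* Let $n=2$. Take orthonormal eigenvectors $e,f$ of the symmetric part of $M$, with $f$ belonging to the larger eigenvalue. That eigenvalue is at least $2\beta_{\max}$. Put $\omega=\langle Mf,e\rangle-\langle Me,f\rangle$, so that $|\omega|=|\beta_1-\beta_2|$. The linear map $x\mapsto Mx-\omega\langle f,x\rangle e$ is symmetric. Hence Assumption 3.1 holds with $\psi(x)=\omega\langle f,x\rangle$ and $q=\frac14$, and $R_2=\infty$.

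Now let $n\ge3$. At a vertex with $j$ coordinates equal to $r$, the quantity $(n-16/G)\Lambda$ equals

$$F_j(r)=j(n-j)r^2-16(j+1)r-16(n+4)+\frac{256}{jr}.$$

For $1\le j\le n-1$, the cubic $jrF_j(r)$ is the one in (5.10). It is positive at $0$ and negative at $16/(nj)$, so $r_{n,j}$ is its only root beyond $16/(nj)$. Thus the vertex has $\theta\ge16$ exactly when $r\ge r_{n,j}$, and $\theta>16$ exactly when $r>r_{n,j}$. The vertices with $j=0$ or $j=n$ have $\theta=0$.

Lemma 5.6 and Theorem 5.3 give $R_n\ge1+r_n$. Theorem 5.5(ii) gives

$$R_n\le1+r_{n,j}\qquad\text{whenever }j\le n-2\text{ and }jr_{n,j}\ge16.\tag{5.11}$$

Let $j$ attain the minimum, and write $r=r_n$ and $G=jr>4$. From $F_j(r)=0$ we obtain

$$j(n-j)r^2>16(j+1)r+16n.\tag{5.12}$$

In particular, $(n-j)r>16$. If $j>n/2$, then $F_{n-j}(r)>F_j(r)=0$, which would imply $r_{n,n-j}<r$. Therefore $j\le n/2$, and so $j\le n-2$.

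Minimality also gives $F_{j+1}(r)\le0=F_j(r)$. Hence $(n-2j-1)r<16+256/G^2$, that is,

$$(n-j)r<16+256/G^2+G+r.$$

Multiplying by $G$ and using $F_j(r)=0$, we find

$$G^2+\frac{512}G+(G-16)r>16(n+4).$$

For $4<G\le16$ the left side is at most $288$. Thus $G>16$ whenever $n\ge14$, and (5.11) gives $R_n=1+r_n$.

For $3\le n\le13$, evaluating the cubics (5.10) with $j\le n/2$ gives Table 1. The condition $jr_n\ge16$ holds except for $n=4,7,10$; for $n=13$ the root is exactly $4$. In the three exceptional cases, (5.11) applies with $j=2,3,4$, respectively. The roots are $r_{4,2}=14.107\ldots$, $r_{7,3}=7.226\ldots$ and $r_{10,4}=5.070\ldots$, which give the stated upper bounds.

Finally, (5.12) implies $r_n>8/\sqrt n$. For each fixed $d>8$,

$$F_{\lfloor n/2\rfloor}(d/\sqrt n)=(d^2/4-16)n+O(\sqrt n),$$

which is positive for large $n$. Hence $\sqrt n\,r_n\to8$. □

Table 1. The minimizing index $j$ and the two ratios, rounded to two decimals. A star marks a value proved only to be a lower bound for $R_n$.

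| $n$ | $j$ | $jr_n$ | $1+r_n$ | $R_n^{\rm mon}$ |
|---|---|---|---|---|
| 3 | 1 | 18.64 | 19.64 | 9.90 |
| 4 | 1 | 13.38 | 14.38* | 6.85 |
| 5 | 2 | 20.31 | 11.16 | 5.83 |
| 6 | 2 | 16.40 | 9.20 | 4.91 |
| 7 | 2 | 14.08 | 8.04* | 4.44 |
| 8 | 3 | 18.56 | 7.19 | 4.00 |
| 9 | 3 | 16.50 | 6.50 | 3.73 |
| 10 | 3 | 15.04 | 6.01* | 3.47 |
| 11 | 4 | 18.44 | 5.61 | 3.30 |
| 12 | 4 | 17.06 | 5.27 | 3.12 |
| 13 | 4 | 16.00 | 5.00 | 3.00 |

**Remark 5.8.** As $r\downarrow r_n$ with $n\ge14$, the oscillatory slope vectors above have $\theta\downarrow16$. By the proof of Theorem 5.3, their operators satisfy A1, (3.1) and (3.2) with $q=\sqrt\theta/4\downarrow1$. Hence the bound $16$ in Theorem 5.3 and the bound $1$ on $q$ in Assumption 3.1 cannot be increased, however small the stepsize.

## 6. Conclusion

Pairing the crossings of parallel hyperplanes proves convergence of the projection and extragradient methods for a class of nonmonotone variational inequalities. In the electricity model it gives the exact critical slope ratio for $n\notin\{4,7,10\}$. For large $n$, the admissible spread of slopes is asymptotically twice the spread that guarantees pseudomonotonicity.

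These results concern small constant stepsizes and the worst case over compact convex feasible sets. They do not cover linesearch schemes such as that of [9]. The exact values of $R_4$, $R_7$ and $R_{10}$, and the borderline case $\theta=16$, remain open.

## References

[1] A. Alacaoglu, D. Kim and S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, *Proc. ICML* (2024).

[2] H. Attouch, J. Bolte and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.*, **137** (2013), 91–129.

[3] J. Contreras, M. Klusch and J.B. Krawczyk, Numerical solutions to Nash–Cournot equilibria in coupled constraint electricity markets, *IEEE Trans. Power Syst.*, **19** (2004), 195–206.

[4] Correcting best responses: Decision-dependent proximal point methods for monotone games, preprint, arXiv:2612.21003 (2026).

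[5] J. Diakonikolas, C. Daskalakis and M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proc. AISTATS* (2021).

[6] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.

[7] M.Y. Li and J.S. Muldowney, On R.A. Smith's autonomous convergence theorem, *Rocky Mountain J. Math.*, **25** (1995), 365–379.

[8] D. Monderer and L.S. Shapley, Potential games, *Games Econom. Behav.*, **14** (1996), 124–143.

[9] O.K. Oyewole, L.O. Jolaoso and O.T. Mewomo, An explicit extragradient algorithm for variational inequality problem with application to a model in electricity production, preprint.

[10] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, *Proc. ICLR* (2022).

[11] B.T. Polyak, Gradient methods for the minimisation of functionals, *USSR Comput. Math. Math. Phys.*, **3** (1963), 864–878.

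[12] J.B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, **33** (1965), 520–534.

[13] R.A. Smith, Some applications of Hausdorff dimension inequalities for ordinary differential equations, *Proc. Roy. Soc. Edinburgh Sect. A*, **104** (1986), 235–259.

[14] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765–776.

[15] M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141–150.

[16] L.H. Yen, L.D. Muu and N.T.T. Huyen, An algorithm for a class of split feasibility problems: application to a model in electricity production, *Math. Methods Oper. Res.*, **84** (2016), 549–565.
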